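# On the growth of lift-and-project ranks under graph operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguilera, Escalante and Fekete proved that the clique subdivision of an edge does not decrease the $N_0$- and $N$-ranks of the fractional stable set polytope. We determine how fast these ranks, and the rank of the semidefinite operator $N_+$, can grow when the operation is repeated. For a fixed graph with clique number $\omega\ge3$, the largest rank attainable with $t$ clique subdivisions is $(\omega-1)\log_2t+O(1)$, for all three operators. Allowing star subdivisions does not change this estimate, while allowing the stretching of nodes raises it to $\Theta(t)$. For a fixed triangle-free graph the rank stays bounded. As a consequence, for fixed $w\ge3$ the largest rank of an $n$-node graph of treewidth at most $w$ is $(w-1)\log_2n+O(1)$. We also show that stretching a node raises the rank of a valid inequality with nonnegative coefficients by at most one, and that this increase occurs for facets of every rank $k\ge2$.

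*Keywords:* Operations in graphs; Lift-and-project operators; Stable set; Treewidth

## 1. Introduction

Lovász and Schrijver [11] defined three operators, $N_0$, $N$ and $N_+$, whose iterates lead from the fractional stable set polytope $\mathrm{FRAC}(G)$ of a graph $G$ to its stable set polytope $\mathrm{STAB}(G)$. We write $N_\sharp$ for any of the three, and $r_\sharp(G)$ for the number of iterations needed, the *$N_\sharp$-rank* of $G$. These ranks satisfy $r_+(G)\le r(G)\le r_0(G)$.

Several graph operations generate facets of the stable set polytope. Among them are the odd subdivision of an edge and the stretching of a node [14], and the subdivision of a star [9]. Lipták and Tunçel [10] proved that none of these decreases the ranks, and gave examples where a rank increases. A family whose polyhedral rank is logarithmic in its size also appears in their paper.

Aguilera, Escalante and Fekete [1] studied the facets of the intermediate relaxations under these operations, and introduced the *clique subdivision of an edge*. Their main result on this operation [1, Theorem 6.5] is that it does not decrease the $N_0$- or the $N$-rank. Bianchi et al. [5, Theorem 23] extended this to $N_+$, and Au and Tunçel [2] gave a general framework for such monotonicity results. In [3], Au and Tunçel showed that suitable stretchings raise the $N_+$-rank of $K_n$ from $1$ to $n-2$. There the initial graph grows with the rank to be reached.

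These results leave open how far the rank of a *given* graph can be raised, and how quickly. For a set $\mathcal O$ of the four operations, let $\rho_\sharp(G,\mathcal O,t)$ be the largest $N_\sharp$-rank of a graph obtained from $G$ by at most $t$ operations of $\mathcal O$. We determine its growth for every $G$, every $\mathcal O$ and all three operators. If $\omega$ is the clique number of $G$, there are three cases (Theorems 4.5 and 6.3).

- If $\omega\le2$, or the clique subdivision is not in $\mathcal O$, then $\rho_\sharp(G,\mathcal O,t)\le|E(G)|/2$.
- If $\omega\ge3$ and $\mathcal O$ contains the clique subdivision but not the stretching, then for all $t\ge1$,
$$(\omega-1)\log_2\frac{t}{960\,\omega^5}\ \le\ \rho_\sharp(G,\mathcal O,t)\ \le\ (\omega-1)\log_2(4t)+|V(G)|+6 .$$
- If $\omega\ge3$ and $\mathcal O$ contains both, then $\rho_\sharp(G,\mathcal O,t)=\Theta(t)$.

The second case is our main result. It replaces the monotonicity in [1,5] by an estimate which, for each $G$, is exact up to an additive constant. In the third case we do not determine the leading constant.

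The same proof gives the largest rank of an $n$-node graph of treewidth at most $w\ge3$, up to an additive $O(w\log w)$. In particular, the $N_+$-rank is unbounded on graphs of treewidth three, whereas the Sherali–Adams rank is bounded in terms of the treewidth [6].

Our lower bound perturbs the moment matrix of a family of stable sets, an idea used in [3, Lemma 13]. The perturbation here is a different one, and it applies to families that need not span a facet. The graphs encode the pebbling formulas of proof complexity [4], and the induction resembles an adversary strategy in the game of Raz and McKenzie [12].

After the preliminaries, Section 3 develops this method. Section 4 treats the clique subdivision. In Section 5 we turn to the stretching of a node, and show that the validity hypothesis in the facet theorem [1, Theorem 4.2] always holds one iteration later, but cannot be dropped for any $k\ge2$. Section 6 completes the classification.

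## 2. Preliminaries

### 2.1. The $N_0$, $N$ and $N_+$ operators

For a convex set $\mathcal K\subset[0,1]^n$, let $\mathrm{cone}(\mathcal K)=\{(\lambda,\lambda x):\lambda\ge0,\ x\in\mathcal K\}$, with coordinates indexed by $0,\dots,n$. A point $x$ belongs to $N_0(\mathcal K)$ if there is a matrix $Y$ such that
$$Y\mathbf e_0=Y^{\mathrm T}\mathbf e_0=\mathrm{diag}(Y)=(1,x),\qquad Y\mathbf e_i,\ Y(\mathbf e_0-\mathbf e_i)\in\mathrm{cone}(\mathcal K)\quad(1\le i\le n).$$
We say that $Y$ *represents* $x$. For $N$ we also require $Y$ to be symmetric, and for $N_+$ symmetric and positive semidefinite. By definition, for each $i$, every point of $N_\sharp(\mathcal K)$ is a convex combination of points of $\mathcal K$ with $x_i\in\{0,1\}$.

The following lemma is essentially [2, Proposition 11].

**Lemma 2.1.** *Let $\Lambda$ be an affine map, each of whose coordinates is $0$, $1$, $x_i$ or $1-x_i$ for some $i$. If $\Lambda(\mathcal K)\subset\mathcal K'$, then $\Lambda(N_\sharp^k(\mathcal K))\subset N_\sharp^k(\mathcal K')$ for all $k$.*

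**Proof.** By induction it suffices to take $k=1$. Let $\tilde\Lambda$ be the matrix with $\tilde\Lambda(1,x)=(1,\Lambda(x))$, and let $Y$ represent $x$. Each row $u$ of $\tilde\Lambda$ is $\mathbf 0$, $\mathbf e_0$, $\mathbf e_i$ or $\mathbf e_0-\mathbf e_i$. Hence $u^{\mathrm T}Yu=u^{\mathrm T}Y\mathbf e_0=\mathbf e_0^{\mathrm T}Yu$, and both $Yu$ and $Y(\mathbf e_0-u)$ lie in $\mathrm{cone}(\mathcal K)$. So $\tilde\Lambda Y\tilde\Lambda^{\mathrm T}$ represents $\Lambda(x)$. It inherits symmetry and semidefiniteness from $Y$. □

### 2.2. Graphs, ranks and operations

Graphs are finite and simple. The polytope $\mathrm{FRAC}(G)$ consists of the $x\in[0,1]^{V(G)}$ with $x_u+x_v\le1$ for every edge $[u,v]$, and $\mathrm{STAB}(G)$ is the convex hull of its integer points. We write $N_\sharp^k(G)=N_\sharp^k(\mathrm{FRAC}(G))$. The *rank* of an inequality valid for $\mathrm{STAB}(G)$ is the least $k$ for which it is valid for $N_\sharp^k(G)$.

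We use the following known facts [10,11].

- (F1) $r_\sharp(G)=0$ if and only if $G$ is bipartite.
- (F2) $r_\sharp(G-v)\le r_\sharp(G)\le r_\sharp(G-v)+1$ for every node $v$.
- (F3) If $G=G_1\cup G_2$ and $G_1\cap G_2$ is complete or empty, then $r_\sharp(G)=\max\{r_\sharp(G_1),r_\sharp(G_2)\}$.

The operations are defined as follows.

- The *clique subdivision* of an edge $[v_1,v_2]$ in a clique $K\supset\{v_1,v_2\}$ replaces the edge by a path $v_1,p_1,p_2,v_2$, and joins $p_1$ and $p_2$ to all of $K\setminus\{v_1,v_2\}$.
- The *odd subdivision* is the case $|K|=2$.
- The *star subdivision* on $v$ inserts one new node in each edge at $v$.
- The *stretching* of $v$ partitions its neighbors into nonempty sets $V_1,V_2$, deletes the edges at $v$, and adds nodes $p_1,p_2$ with $p_\ell$ joined to $V_\ell\cup\{v\}$.

To compare ranks we use a variant of the star-homomorphisms of [2]. An *$H$-labelling* of $G$ gives some nodes of $G$ a label $h$ or $\bar h$, with $h\in V(H)$, so that the following hold.

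1. Adjacent labelled nodes have labels $h,\bar h$, or labels $h,h'$ with $[h,h']\in E(H)$.
2. For each $h$, the nodes labelled $h$ or $\bar h$ induce a nonempty connected subgraph.
3. For each $[h,h']\in E(H)$, some edge of $G$ has ends labelled $h$ and $h'$.

**Lemma 2.2.** *If $G$ has an $H$-labelling, then $r_\sharp(G)\ge r_\sharp(H)$.*

**Proof.** Let $\Lambda(x)$ be $x_h$ on the nodes labelled $h$, $1-x_h$ on those labelled $\bar h$, and $0$ elsewhere. Let $\Phi$ be the face of $\mathrm{FRAC}(G)$ on which the unlabelled coordinates vanish and all edges with labels $h,\bar h$ are tight. By the three conditions, $\Lambda$ is a bijection from $\mathrm{FRAC}(H)$ onto $\Phi$, and it matches their integer points.

Let $k=r_\sharp(G)$ and $x\in N_\sharp^k(H)$. By Lemma 2.1, $\Lambda(x)\in\mathrm{STAB}(G)\cap\Phi$. So $\Lambda(x)$ is a convex combination of integer points of $\Phi$, and $x\in\mathrm{STAB}(H)$. □

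## 3. Lower bounds from acyclic digraphs

### 3.1. Free nodes

Fix a graph $G$ and put $\mathcal C_k=\mathrm{cone}(N_+^k(G))$. For a set $S$ of nodes let $\hat S=(1,\chi^S)$, where $\chi^S$ is its incidence vector. For a family $\mathcal F$ of stable sets, let $\langle\mathcal F\rangle$ be the linear span of the vectors $\hat S$, $S\in\mathcal F$. These vectors lie in $\mathcal C_k$, so
$$y\in\mathcal C_k+\langle\mathcal F\rangle\quad\Longrightarrow\quad\sum_{S\in\mathcal F}\hat S+\varepsilon y\in\mathcal C_k\ \text{ for all small }\varepsilon>0.\tag{3.1}$$

We call a node $z$ *$k$-free for $\mathcal F$* if $\mathbf e_z\in\mathcal C_k+\langle\mathcal F\rangle$. This property is preserved when $\mathcal F$ is enlarged.

**Lemma 3.1.** *Let $\mathcal F$ be a family of stable sets, $z$ a node, and $T$ a set of nodes, not necessarily stable, with $z\notin T$. For each node $i$ let $\mathcal F_i=\{S\in\mathcal F:\chi^S_i=\chi^T_i\}$. Suppose that*

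1. *$\hat T\in\langle\mathcal F_z\rangle$;*
2. *$\hat T+\mathbf e_z\in\mathcal C_k+\langle\mathcal F\setminus\mathcal F_z\rangle$;*
3. *$z$ is $k$-free for $\mathcal F_i$, for every $i\ne z$.*

*Then $z$ is $(k+1)$-free for $\mathcal F$.*

**Proof.** For small $\varepsilon>0$ consider
$$Y=\sum_{S\in\mathcal F}\hat S\hat S^{\mathrm T}-\varepsilon\,\hat T\hat T^{\mathrm T}+\varepsilon\,(\hat T+\mathbf e_z)(\hat T+\mathbf e_z)^{\mathrm T}.$$
By condition 1, $\hat T$ lies in the range of the first sum, so $Y$ is positive semidefinite. Also, $\mathrm{diag}(Y)=Y\mathbf e_0=\sum_{S\in\mathcal F}\hat S+\varepsilon\mathbf e_z$.

For $i\ne z$, the vectors $Y\mathbf e_i$ and $Y(\mathbf e_0-\mathbf e_i)$ are, in some order,
$$\sum_{S\in\mathcal F_i}\hat S+\varepsilon\mathbf e_z\qquad\text{and}\qquad\sum_{S\in\mathcal F\setminus\mathcal F_i}\hat S.$$
For $z$ we have
$$Y\mathbf e_z=\sum_{S\in\mathcal F\setminus\mathcal F_z}\hat S+\varepsilon(\hat T+\mathbf e_z),\qquad Y(\mathbf e_0-\mathbf e_z)=\sum_{S\in\mathcal F_z}\hat S-\varepsilon\hat T.$$
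All these vectors lie in $\mathcal C_k$, by (3.1) and the hypotheses. Thus $Y\mathbf e_0\in\mathcal C_{k+1}$, and the claim follows. □

### 3.2. The graph of a digraph

Let $D$ be a digraph whose vertices are linearly ordered so that all arcs go forward. Paths in $D$ are directed. The graph $\Gamma(D)$ has as nodes the vertices and the arcs of $D$, and its edges are given by two rules.

- For each vertex $y$, the set $Q_y$ formed by $y$ and the arcs entering $y$ is a clique.
- Each vertex is adjacent to the arcs leaving it.

Fix a vertex $\tau$. A stable set omitting $\tau$ cannot meet every $Q_y$. Otherwise it would contain an arc entering $\tau$, hence omit the tail of that arc, hence contain an arc entering that tail, and so on without end. Therefore
$$\sum_{i\ne\tau}x_i\le|V(D)|-1\tag{3.2}$$
is valid for $\mathrm{STAB}(\Gamma(D))$.

For an arborescence $A$ in $D$ (a tree directed away from its root, possibly a single vertex), let $S(A)$ consist of the arcs of $A$ and the vertices outside $A$. This is a stable set of size $|V(D)|-1$. For $X\subset V(D)$ put
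$$\mathcal F(X,\tau)=\{S(A):A\text{ is an arborescence in }D-X\text{ containing }\tau\}.$$
We say that a vertex is *$(k,X,\tau)$-free* if it is $k$-free for this family, and we abbreviate $X\cup\{i\}$ to $X+i$. Every member of $\mathcal F(X,\tau)$ is tight for (3.2), so (3.1) gives
$$\text{if some }z\ne\tau\text{ is }(k,X,\tau)\text{-free, then (3.2) is not valid for }N_+^k(\Gamma(D)).\tag{3.3}$$

A pair $(\sigma,\tau)$ is *linked* if there are two distinct internally disjoint $\sigma$–$\tau$ paths.

**Lemma 3.2.** *The following hold, all paths being taken in $D-X$.*

1. *If two $\sigma$–$\tau$ paths begin with different arcs, then $\sigma$ is $(0,X,\tau)$-free.*
2. *If $z$ reaches $\tau$, and some $\sigma$–$z$ path and some $\sigma$–$\tau$ path share only $\sigma$, then $\mathbf e_z-\mathbf e_\sigma\in\langle\mathcal F(X,\tau)\rangle$.*
3. *The same conclusion holds if $(\sigma,\tau)$ is linked and $z\ne\tau$ lies on a $\sigma$–$\tau$ path.*

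*In cases 2 and 3, $z$ is $(k,X,\tau)$-free if and only if $\sigma$ is.*

**Proof.** 1. Call the paths $P_1,P_2$. Neither $S(P_1)$ nor $S(P_2)$ contains $\sigma$, and each neighbor of $\sigma$ lies in at most one of them. So $\hat S(P_1)+\hat S(P_2)+\mathbf e_\sigma\in\mathcal C_0$.

2. Let $f=(y,y')$ be an arc of the $\sigma$–$z$ path. Let $A$ be the union of the $\sigma$–$\tau$ path with the part of the $\sigma$–$z$ path up to $y$, and let $P$ be a $y'$–$\tau$ path. Then
$$\hat S(A+f)-\hat S(A)=\mathbf e_f-\mathbf e_{y'},\qquad\hat S(f+P)-\hat S(P)=\mathbf e_f-\mathbf e_y.\tag{3.4}$$
Hence $\mathbf e_{y'}-\mathbf e_y\in\langle\mathcal F(X,\tau)\rangle$. Now add these vectors along the path.

3. Let $P_1,P_2$ link $(\sigma,\tau)$. On a $\sigma$–$z$ path take the last vertex belonging to $P_1\cup P_2$, say to $P_1$. Follow $P_1$ up to that vertex and continue to $z$. The resulting path meets $P_2$ only in $\sigma$, so part 2 applies. □

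The next lemma lets us move $\tau$ forward.

**Lemma 3.3.** *Let $P$ be a $v$–$\tau$ path in $D-X$, and let $z<v$ be $(k,X,v)$-free. Then $z$ is $k$-free for the family of those members of $\mathcal F(X,\tau)$ that agree with $S(P)$ on every $Q_y$ with $y>v$.*

**Proof.** Let $\Lambda$ replace the coordinate $v$, and the coordinates in $Q_y$ for $y>v$, by those of $\chi^{S(P)}$, and keep the others. No node of $S(P)$ with a replaced coordinate is adjacent to a node with a kept one. So $\Lambda$ maps $\mathrm{FRAC}(\Gamma(D))$ into itself, and by Lemma 2.1 the matrix $\tilde\Lambda$ maps $\mathcal C_k$ into itself.

This matrix fixes $\mathbf e_z$. For $S(A)\in\mathcal F(X,v)$ it sends $\hat S(A)$ to $\hat S(A')$, where $A'$ is the union of $P$ with the part of $A$ on the vertices up to $v$. The result follows by applying $\tilde\Lambda$ to $\mathbf e_z\in\mathcal C_k+\langle\mathcal F(X,v)\rangle$. □

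We can now express Lemma 3.1 in terms of the digraph alone.

**Lemma 3.4.** *Suppose that $D-X$ contains an arc $f=(z,v)$, a $v$–$\tau$ path $P$, and a $z$–$\tau$ path $P'$ avoiding $v$. Assume that*

1. *$z$ is $(k,X,v)$-free;*
2. *$v$ is $(k,X+z,\tau)$-free;*
3. *$z$ is $(k,X+i,\tau)$-free for every vertex $i\le v$ outside $X+z$.*

*Then $z$ is $(k+1,X,\tau)$-free.*

**Proof.** We apply Lemma 3.1 to $\mathcal F=\mathcal F(X,\tau)$ and $T=(S(P)\cup\{v\})\setminus\{z\}$. Its first condition holds because
$$\hat T=\hat S(f+P)+\hat S(P')-\hat S(P'+f),$$
and these three arborescences contain $z$ and $\tau$.

For the second condition, note that $\hat T+\mathbf e_z=\hat S(P)+\mathbf e_v$ and $S(P)\in\mathcal F(X+z,\tau)\subset\mathcal F\setminus\mathcal F_z$. So it follows from hypothesis 2.

For the third condition, observe that hypothesis 3 also holds for $i\in X$, since $\mathcal F(X,\tau)\supset\mathcal F(X+v,\tau)$. Let $i\ne z$ be a node of $\Gamma(D)$.

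- If $i\in Q_y$ with $y>v$, then $T$ agrees with $S(P)$ at $i$. We use hypothesis 1 and Lemma 3.3.
- If $i$ is a vertex with $i\le v$, then $i\in T$ and $\mathcal F_i\supset\mathcal F(X+i,\tau)$. We use hypothesis 3.
- If $i$ is an arc with head at most $v$, then $i\notin T$, and $i$ has an end $y\ne z$. Then $\mathcal F_i\supset\mathcal F(X+y,\tau)$, and hypothesis 3 applies again. □

## 4. Clique subdivision of an edge

For $w\ge3$ and $n\ge1$, let $D=D_{w,n}$ have vertices $1-w,\dots,n$ and arcs $(y-1,y)$ and $(y-w,y)$ for $1\le y\le n$. We first bound the $N_+$-rank of $\Gamma(D)$ from below. Then we produce a $\Gamma(D)$-labelling by clique subdivisions.

Put $L=2w^2$ and $d=12wL$. A *window* is a set of $L$ consecutive integers. A pair $(\sigma,\tau)$ with $0\le\sigma\le\tau-L$ and $\tau\le n$ is *$X$-regular* if the set $X\cap[\sigma,\tau]$ lies in $[\sigma+L,\tau-L]$ and has at most $w-2$ elements in each window.

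**Lemma 4.1.** *If $(\sigma,\tau)$ is $X$-regular and $i\notin\{\sigma,\tau\}$, then $D-(X+i)$ has a $\sigma$–$\tau$ path. Consequently, $(\sigma,\tau)$ is linked in $D-X$.*

**Proof.** Let $X'=(X+i)\cap[\sigma,\tau]$, which has at most $w-1$ elements in each window. Let $Z$ be the set of vertices reachable from $\sigma$ in $D-(X+i)$. A *run* is a set of $w$ consecutive integers of $[\sigma,\tau]$ disjoint from $X'$.

Every $y\in[\sigma+w,\sigma+3w-1]$ other than $i$ belongs to $Z$. Indeed, we can use arcs of length $1$, together with one arc of length $w$ with tail $\min\{i-1,y-w\}$ if $\sigma<i<y$. So $Z$ contains a run within this interval. Symmetrically, $[\tau-3w+1,\tau-w]$ contains a run $J'$ all of whose vertices reach $\tau$. Since $L\ge6w$, the first run lies to the left of $J'$. Let $J$ be the last run contained in $Z$ that lies entirely to the left of $J'$.

The set $Z$ meets every later run separated from $J$ by at most $L$ integers. This is because $X'$ misses some residue class modulo $w$ between the two runs, and we can follow that class by arcs of length $w$.

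Suppose that more than $L$ integers lie between $J$ and $J'$, and divide the first $L$ of them into $w$ intervals of length $2w$. One of these misses $X'$. Then $Z$ meets its first half, and so contains its second half. This contradicts the choice of $J$. Hence $Z$ meets $J'$, and $\tau\in Z$.

The last assertion follows from Menger's theorem. □

We call a pair $(\sigma,\tau)$ *$(X,k)$-good* if it is $X$-regular, the number $m=|X\cap[\sigma,\tau]|$ is at most $2w-2$, and
$$\tau-\sigma+4d\ \ge\ 4wd\cdot2^{(k+m)/(w-1)}.\tag{4.1}$$

**Proposition 4.2.** *If $(\sigma,\tau)$ is $(X,k)$-good, then $\sigma$ is $(k,X,\tau)$-free.*

**Proof.** We use induction on $k$. The case $k=0$ follows from Lemmas 4.1 and 3.2, so let $k\ge1$. Write $X_0=X\cap[\sigma,\tau]$, $\ell=\tau-\sigma$ and $\mu=(\sigma+\tau)/2$. By (4.1), $\ell\ge8d$.

Call an integer *remote* if its distance from every element of $X_0$ is at least $3L$. Fewer than $d$ integers fail to be remote, so every closed interval of length $d$ contains a remote integer. Fix a remote $\mu'\in[\mu,\mu+d]$.

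Consider a pair $(\sigma',\tau')$ within $[\sigma,\tau]$, with $\tau'-\sigma'\ge L$. It is $X$-regular if each of its ends is either the corresponding end of $(\sigma,\tau)$ or at distance at least $L$ from $X_0$. Such a pair is $(X,k-1)$-good in either of the following cases:

- (A) $\tau'-\sigma'\ge\ell-2d$;
- (B) $\tau'-\sigma'\ge\ell/2-2d$, and $[\sigma',\tau']$ omits at least $w-2$ elements of $X_0$.

In case (A), the left side of (4.1) is multiplied by at least $1-\frac1{2w}\ge2^{-1/(w-1)}$. In case (B), it is multiplied by at least $1/2$, while $k+m$ drops by at least $w-1$.

*Suppose first that $m\le2w-3$.* Call a window *full* if it contains $w-2$ elements of $X_0$. Full windows lie strictly between $\sigma$ and $\tau$. Let $q$ be the least integer that is at least $\mu$ and lies in a full window, or $q=\tau$ if there is none. Choose a remote $z\in[q-2d,q-d]$ and put $v=z+1$. Note that $\sigma+2d\le z\le\tau-d$.

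The pairs $(\sigma,z)$, $(\sigma,v)$, $(z,\tau)$ and $(v,\tau)$ are $X$-regular. So Lemma 4.1 provides the paths $P$ and $P'$ required in Lemma 3.4. We verify the three hypotheses of that lemma with $k-1$ in place of $k$.

The pair $(\sigma,v)$ is $(X,k-1)$-good. This follows from (A) if $q=\tau$. Otherwise it follows from (B), because a full window containing $q$ lies to the right of $v$. By induction, $\sigma$ is $(k-1,X,v)$-free, and by Lemma 3.2(3) so is $z$. This is hypothesis 1.

Now let $i\le v$ be a vertex outside $X$. We claim that there is $\sigma'\in[\sigma,z-L]$ with $\sigma'\ne i$ such that $(\sigma',\tau)$ is $(X+i,k-1)$-good.

- If $i<\sigma+L$, take a remote $\sigma'\in[\sigma+L,\sigma+L+d]$. Then $i<\sigma'$, and (A) applies.
- If $i\ge\sigma+L$ and $i$ lies in no full window, take $\sigma'=\sigma$. The pair is $(X+i)$-regular, $m+1\le2w-2$, and the sum $k+m$ is unchanged.
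- Otherwise $i$ lies in a full window $J$. This window contains an element of $X_0$, which is at most $z+L$. Since $z$ is remote, that element is at most $z-3L$, so $J$ lies to the left of $z-2L$. By the choice of $q$, the window also lies to the left of $\mu$. Take $\sigma'=\min\{z-L,\mu'\}$. Then $J$ lies to the left of $\sigma'$, and (B) applies.

This proves the claim, and by induction $\sigma'$ is $(k-1,X+i,\tau)$-free. Let $z'=v$ if $i=z$, and $z'=z$ otherwise. The pairs $(\sigma',z')$ and $(z',\tau)$ are $X$-regular, so by Lemma 4.1 the vertex $z'$ lies on a $\sigma'$–$\tau$ path in $D-(X+i)$. Moreover, $(\sigma',\tau)$ is linked in $D-(X+i)$. By Lemma 3.2(3), $z'$ is $(k-1,X+i,\tau)$-free. This gives hypotheses 2 and 3.

Thus $z$ is $(k,X,\tau)$-free, and by Lemma 3.2(3) so is $\sigma$.

*Suppose now that $m=2w-2$.* The pairs $(\sigma,\mu')$ and $(\mu',\tau)$ are $X$-regular and have length at least $\ell/2-d$. One of them contains at most $w-1$ elements of $X$. That pair is $(X,k)$-good, and is covered by the case just proved. We conclude by Lemma 3.3 if it is $(\sigma,\mu')$, and by Lemma 3.2(3) if it is $(\mu',\tau)$. □

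Take $X=\emptyset$, $\sigma=0$ and $\tau=n$. Since $4wd=96w^4$, Proposition 4.2 and (3.3) give
$$r_+(\Gamma(D_{w,n}))\ \ge\ (w-1)\log_2\frac{n}{96w^4}.\tag{4.2}$$

**Lemma 4.3.** *If $G$ has a clique of size $w\ge3$ and $n\ge w$, then at most $9wn$ clique subdivisions turn $G$ into a graph with a $\Gamma(D_{w,n})$-labelling.*

**Proof.** Label the nodes of the clique by $\overline{1-w},\dots,\bar0$. We proceed in stages $y=1,\dots,n$, marking the edges that are to be kept.

At the start of stage $y$ we have a clique $K$, with no marked edges, whose nodes are labelled $\overline{y-w},\dots,\overline{y-1}$. Let $u_1,u_2,u_3$ be its nodes with labels $\overline{y-w},\overline{y-2},\overline{y-1}$, respectively.

Subdivide $[u_1,u_2]$ in $K$. Three more times, subdivide the edge between the two newest nodes, in the clique they form with $K\setminus\{u_1,u_2\}$. This produces a path
$$u_1,\ c_1,\ c_2,\ c_3,\ c_4,\ c_4',\ c_3',\ c_2',\ c_1',\ u_2$$
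whose inner nodes are adjacent to all of $K\setminus\{u_1,u_2\}$. Next subdivide $[u_3,c_2]$ in the triangle $\{u_3,c_2,c_3\}$. This produces a path $u_3,g_1,g_2,c_2$, with $g_1$ and $g_2$ adjacent to $c_3$. Label the new nodes as follows.

| node | $c_1$ | $c_2$ | $c_3$ | $c_4$ | $c_1',c_3'$ | $c_2',c_4'$ | $g_1$ | $g_2$ |
|---|---|---|---|---|---|---|---|---|
| label | $y-w$ | $(y-w,y)$ | $y$ | $\bar y$ | $y-2$ | $\overline{y-2}$ | $y-1$ | $(y-1,y)$ |

Mark $[g_2,c_3]$ and all edges of the two paths except $[c_4,c_4']$. The clique for the next stage is $(K\setminus\{u_1,u_2\})\cup\{c_4,c_4'\}$. No marked edge is ever subdivided.

The marked edges satisfy condition 1 of a labelling, and they connect the nodes carrying each label and its bar. Those of stage $y$ realize the triangle $Q_y$ and the edges joining the two arcs in $Q_y$ to their tails. So conditions 2 and 3 hold as well.

To finish, apply an odd subdivision to every unmarked edge between labelled nodes, leaving the new nodes unlabelled. A subdivision in a clique of size $s$ increases the number of edges by $2(s-1)$, so there are at most $\binom w2+(8w-4)n$ such edges. The total number of operations is at most $\binom w2+(8w+1)n\le9wn$. □

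For the upper bound we use a balanced separator argument. Some care is needed to delete only $w-1$ nodes for each halving.

**Lemma 4.4.** *Let $w\ge2$ and $j\ge0$ be integers. If $H$ has treewidth at most $w$ and at most $2^j+4$ nodes of degree three or more, then $r_0(H)\le(w-1)j+6$.*

**Proof.** Let $M$ be the set of those nodes. The components of $H-M$ are paths and cycles, so $r_0(H)\le|M|+1$ by (F1)–(F3). This settles $j\le1$. We proceed by induction on $j$, and by (F2) we may assume that $H$ has more than $w$ nodes.

Take a tree decomposition in which all bags have $w+1$ nodes and adjacent bags are distinct (see [7]). Some bag $B$ is such that each component of $H-B$ contains at most $|M|/2$ nodes of $M$. The neighbors of a component lie in the intersection of $B$ with an adjacent bag. So we can assign each component to a node of $B$ that has no neighbor in it.

The *weight* of a node of $B$ is the number of nodes of $M$ in the components assigned to it. Let $u,v$ be the two nodes of largest weight, and delete the other $w-1$ nodes of $B$.

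A component assigned to $u$ or $v$ is now attached to the rest through at most one node. Together with that node it contains at most $2^{j-1}+3$ nodes of $M$. Let $H'$ be induced by $u$, $v$ and the remaining components. By (F2), (F3) and induction, it suffices to prove $r_0(H')\le(w-1)(j-1)+6$.

If the remaining components contain at most $|M|/2$ nodes of $M$, then $H'$ contains at most $2^{j-1}+4$, and induction applies. Otherwise the weights of $u$ and $v$ add up to less than $|M|/2$, so every other weight is less than $|M|/4$. Then $H'-u$ is a union of graphs meeting only in $v$, each with at most $2^{j-2}+2$ nodes of $M$. Hence $r_0(H')\le1+(w-1)(j-2)+6$, which suffices. □

We are ready for the main theorem.

**Theorem 4.5.** *Let $G$ have clique number $\omega\ge3$, and let $\mathcal O$ contain the clique subdivision but not the stretching. For $N_\sharp\in\{N_0,N,N_+\}$ and every $t\ge1$,*
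$$(\omega-1)\log_2\frac{t}{960\,\omega^5}\ \le\ \rho_\sharp(G,\mathcal O,t)\ \le\ (\omega-1)\log_2(4t)+|V(G)|+6.$$

**Proof.** For the lower bound we may assume $t\ge960\,\omega^5$. Then $n=\lfloor t/(9\omega)\rfloor$ satisfies $n\ge t/(10\omega)\ge\omega$. The bound follows from Lemma 4.3, Lemma 2.2 and (4.2), with $w=\omega$.

For the upper bound, let $G'$ be obtained by at most $t$ operations of $\mathcal O$. These operations do not increase the clique number. We maintain a tree decomposition with one bag $V(G)$ and all other bags of size at most $\omega+1$.

For a clique subdivision in $K$, attach to a bag containing $K$ the bag $K\cup\{p_1\}$, followed by $(K\setminus\{v_1\})\cup\{p_1,p_2\}$. For a star subdivision, attach one bag of size three for each subdivided edge. It follows that $G'-V(G)$ has treewidth at most $\omega$.

A node created by a star subdivision has degree two and lies in no triangle, and later operations of $\mathcal O$ preserve both properties. So $G'-V(G)$ has at most $2t$ nodes of degree three or more. Now apply Lemma 4.4 with $j=\lceil\log_2(2t)\rceil$, and then (F2). □

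**Corollary 4.6.** *For $w\ge3$, the largest $N_\sharp$-rank of an $n$-node graph of treewidth at most $w$ lies between*
$$(w-1)\log_2\frac{n}{2880\,w^5}\qquad\text{and}\qquad(w-1)\log_2(2n)+6.$$

**Proof.** The upper bound is Lemma 4.4 with $j=\lceil\log_2n\rceil$. For the lower bound assume $n\ge2880w^5$, and apply Theorem 4.5 to $K_w$ with clique subdivisions only and $t=\lfloor(n-w)/2\rfloor\ge n/3$. The resulting graph has treewidth at most $w$ and at most $n$ nodes. Add isolated nodes if necessary. □

## 5. Stretching of a node

Let $G'$ be obtained from $G$ by stretching $v$. Following Wolsey [14], an inequality $\pi:a\cdot x\le b$ with $a\ge\mathbf 0$ is extended to
$$\bar\pi:\ a\cdot x+a_v(x_{p_1}+x_{p_2})\le b+a_v.$$
For the polyhedral operators, [1, Theorem 4.2] gives conditions under which a facet $\pi$ of $N_\sharp^k(G)$ yields a facet $\bar\pi$ of $N_\sharp^k(G')$. One of them is that $\bar\pi$ be valid for $N_\sharp^k(G')$. We now examine this condition.

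**Theorem 5.1.** *Let $N_\sharp\in\{N_0,N,N_+\}$.*

1. *If $a\ge\mathbf 0$ and $\pi$ is valid for $N_\sharp^k(G)$, then $\bar\pi$ is valid for $N_\sharp^{k+1}(G')$.*
2. *For every $k\ge2$ there are $G$, $G'$ and $\pi$ such that $\pi$ and $\bar\pi$ define facets of $\mathrm{STAB}(G)$ and $\mathrm{STAB}(G')$, and have ranks $k$ and $k+1$, respectively.*

**Proof.** 1. It suffices to check $\bar\pi$ at points $x\in N_\sharp^k(G')$ with $x_{p_1}\in\{0,1\}$. Let $\hat x$ be the restriction of $x$ to $V(G)\setminus\{v\}$. Both maps used below are covered by Lemma 2.1.

The map $x\mapsto(\hat x,0)$ sends $\mathrm{FRAC}(G')$ into $\mathrm{FRAC}(G)$, so $(\hat x,0)$ satisfies $\pi$. If $x_{p_1}=0$, then $\bar\pi$ follows from this and $x_v+x_{p_2}\le1$.

If $x_{p_1}=1$, then $x$ vanishes on $V_1\cup\{v\}$. The map that sets the coordinates of $V_1$ to zero and gives $v$ the value $x_{p_2}$ also sends $\mathrm{FRAC}(G')$ into $\mathrm{FRAC}(G)$. Hence $(\hat x,x_{p_2})$ satisfies $\pi$, and $\bar\pi$ follows.

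2. Let $s=k+1$ and $n=3^{k+1}s$. The digraph $D^0$ consists of a path $b_1,\dots,b_n=\tau$ and a first vertex $\sigma$ with arcs to all the $b_i$. For $j=1,\dots,s$, obtain $D^j$ from $D^{j-1}$ as follows. Add a vertex $u_j$, ordered between $\sigma$ and $b_1$, and the arc $(\sigma,u_j)$. Then move to $u_j$ the tail of every arc $(\sigma,b_i)$ with $i\equiv j\pmod s$.

Let $G^j=\Gamma(D^j)-\tau$, and let $\pi^j$ be (3.2) for $D^j$. Then $G^j$ arises from $G^{j-1}$ by stretching the node $\sigma$, and $\pi^j$ is the extension of $\pi^{j-1}$.

In each $D^j$ the pair $(\sigma,\tau)$ is linked, and every vertex lies on a $\sigma$–$\tau$ path. By Lemma 3.2(3) and the second identity in (3.4), $\langle\mathcal F(\emptyset,\tau)\rangle$ contains $\mathbf e_i-\mathbf e_\sigma$ for every node $i$ of $G^j$. So $\pi^j$ defines a facet of $\mathrm{STAB}(G^j)$. The blocks of $G^0-\sigma$ have at most three nodes, so $\pi^0$ has rank at most $2$.

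We prove the following for $D^s$, by induction on $h$.

*Claim. Suppose that at least $h+1$ of the $u_j$ lie outside $X$, and that a subpath of $b_1,\dots,b_n$ with $3^{h+1}s$ vertices ends at $\tau'$ and avoids $X$. Then every $u_j\notin X$ is $(h,X,\tau')$-free.*

Divide the subpath into three equal parts. Each $u_j$ has an arc into each part, so the case $h=0$ follows from Lemma 3.2(1).

For $h\ge1$, let $z=u_j$ and let $v$ be an out-neighbor of $z$ in the middle part. The paths required in Lemma 3.4 exist. Its hypothesis 1 holds by induction applied to the $3^hs$ vertices ending at $v$. Hypothesis 3 holds by induction applied to the last part.

For hypothesis 2, take another vertex $u_{j'}\notin X$. By induction it is $(h-1,X+z,\tau')$-free. Its arcs into the first and last parts give paths to $v$ and to $\tau'$ that share only $u_{j'}$. By Lemma 3.2(2), $v$ is also $(h-1,X+z,\tau')$-free. This proves the claim.

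By the claim with $h=k$, together with (3.3) and Lemma 2.1, $\pi^s$ is not valid for $N_+^k(G^s)$. So its $N_\sharp$-rank exceeds $k$. Let $j$ be the first index for which the rank of $\pi^j$ exceeds $k$. Then $j\ge1$, and by part 1 the ranks of $\pi^{j-1}$ and $\pi^j$ are exactly $k$ and $k+1$. □

**Remark 5.2.** For $N_0$ and $N$, these examples satisfy the other hypotheses of [1, Theorem 4.2], so its validity hypothesis cannot be dropped for any $k\ge2$. First, $\pi$ defines a facet of $N_\sharp^k(G)$. Second, for $\{\ell,\ell'\}=\{1,2\}$, that theorem asks that $b$ be the maximum of $a\cdot(\hat x,x_{p_{\ell'}})$ over the extreme points of $N_\sharp^k(G')$ with $x_v+x_{p_\ell}=1>x_v+x_{p_{\ell'}}$. The maximum is at most $b$ by [1, Lemma 4.1]. Since $\bar\pi$ is a facet of $\mathrm{STAB}(G')$ other than an edge inequality, some stable set tight for it omits both $v$ and $p_{\ell'}$. This set contains $p_\ell$ and attains $b$.

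## 6. Arbitrary sequences of operations

When clique subdivisions and stretchings are both available, a single triangle is enough to reproduce any graph.

**Lemma 6.1.** *Let $G$ contain a triangle, and let $H$ have $m\ge1$ edges and no isolated nodes. Then at most $4m$ clique subdivisions and stretchings turn $G$ into a graph with an $H$-labelling.*

**Proof.** Let $v$ be a node of the triangle. Subdivide the opposite edge, and then edges of the resulting path, each time in the triangle formed with $v$. After $m-1$ steps we have an induced path $y_1,\dots,y_{2m}$ of neighbors of $v$. Label $y_{2j-1}$ and $y_{2j}$ with the ends of the $j$-th edge of $H$. Apply an odd subdivision to each of the $m-1$ edges $[y_{2j},y_{2j+1}]$.

Now stretch $v$, separating its neighbors with one given label from the rest. Repeat with the new node adjacent to the rest. After $|V(H)|-1\le2m-1$ stretchings there are pairwise nonadjacent nodes $v_h$, $h\in V(H)$, such that the labelled neighbors of $v_h$ are exactly the nodes labelled $h$. Labelling each $v_h$ by $\bar h$ completes an $H$-labelling. □

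We also need sparse graphs of linear rank. Their existence is a known consequence of sum-of-squares lower bounds (compare [13]), and we include the derivation.

We use Grigoriev's theorem [8] on Tseitin systems, in the following form. There are constants $\Delta,\delta>0$ such that, for all large $n$, there is an unsolvable system of at most $n$ linear equations over $\mathrm{GF}(2)$ with two properties.

- Each equation has at most $\Delta$ variables, and each variable occurs in two equations.
- There is a linear functional $\mathcal E$ on the real functions of degree at most $\delta n$ in these Boolean variables, with $\mathcal E(1)=1$, $\mathcal E(g^2)\ge0$ and $\mathcal E(gf)=0$. Here $g$ is any function of degree at most $\delta n/2$, and $f$ is the indicator that a given equation fails.

**Lemma 6.2.** *There are graphs with $O(n)$ edges and $N_+$-rank $\Omega(n)$, for all large $n$.*

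**Proof.** Let $H$ have one node for each equation and each assignment of its variables that satisfies it. Join two nodes when their assignments conflict. Then $H$ has $O(n)$ edges. Let $f_y$ be the indicator function of the assignment $y$, let $f_0=1$, and put $k=\lfloor\delta n/(2\Delta)\rfloor-1$.

We claim that if $g$ is a product of $j\le k$ factors of the form $f_y$ or $1-f_y$, then the vector $(\mathcal E(gf_y))_{y\in\{0\}\cup V(H)}$ lies in $\mathrm{cone}(N_+^{k-j}(H))$.

For $j=k$, the functions $gf_y$, $g(1-f_y)$ and, for adjacent $y,y'$, $g(1-f_y-f_{y'})$ equal their own squares. So $\mathcal E$ is nonnegative on them, which is the claim. For $j<k$, use the matrix with entries $\mathcal E(gf_yf_{y'})$. It is positive semidefinite because $g=g^2$, and its column conditions are instances of the claim for $j+1$.

For $g=1$ we obtain a point of $N_+^k(H)$ whose coordinates add up to the number of equations. A stable set of that size would solve the system. Hence $r_+(H)>k$. □

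Together with Theorem 4.5, the next result covers every graph and every set of operations.

**Theorem 6.3.** *Let $N_\sharp\in\{N_0,N,N_+\}$.*

1. *If $G$ is triangle-free, or $\mathcal O$ contains only odd subdivisions, star subdivisions and stretchings, then $\rho_\sharp(G,\mathcal O,t)\le|E(G)|/2$ for all $t$.*
2. *There are absolute constants $\gamma>0$ and $t_0$ such that, if $G$ contains a triangle and $\mathcal O$ contains the clique subdivision and the stretching, then*
$$\gamma t\le\rho_\sharp(G,\mathcal O,t)\le r_\sharp(G)+2t\qquad\text{for all }t\ge t_0.$$

**Proof.** 1. No operation creates a triangle in a triangle-free graph. So in both situations every clique subdivision performed is an odd subdivision.

Color the nodes of $G$ with two colors so that at most $|E(G)|/2$ edges are monochromatic. Each operation allows us to keep this number unchanged. In an odd subdivision, give $p_2$ the color of $v_1$, and give $p_1$ the other color. In a star subdivision or a stretching, give the new nodes the color of $v$, and then change the color of $v$. In the final graph, deleting one end of each monochromatic edge leaves a bipartite graph. The bound follows from (F1) and (F2).

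2. For the lower bound, use Lemma 6.2 to choose $H$ with at most $t/4$ edges and $N_+$-rank at least $\gamma t$. By (F3) we may discard its isolated nodes. Then apply Lemmas 6.1 and 2.2.

For the upper bound, we show that one operation, taking a graph $F$ to $F'$, raises the rank by at most two.

- After a clique subdivision in $K$, the graph $F'-v_1$ arises from $F-v_1$ by gluing on two cliques of size $|K|$ along cliques.
- After a star subdivision, $F'-v$ is $F-v$ with pendant nodes added.
- After a stretching, $F'-p_1-p_2$ is $F-v$ with an isolated node added.

In each case (F2) and (F3) give $r_\sharp(F')\le r_\sharp(F)+2$. □
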